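# Approximate Fenchel Duality for Lorentzian and Ptolemaic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Murota's Fenchel-type min-max theorem for M-concave functions is extended, with explicit error terms, to functions on finite integral base sets that satisfy a local Ptolemy inequality with a parameter $\tau\ge0$. The M-concave functions form the case $\tau=0$. The logarithms of the normalized coefficients of a Lorentzian polynomial satisfy the inequality with $\tau=2$. We prove that, at a maximizer of the sum of two such functions, a linear term can be transferred between them so that no single exchange improves either function by more than $5\tau$. This constant is independent of the dimension and of the domains. For intersecting domains of diameter at most $r$, the duality gap is then $O(\tau r^2)$. For two Lorentzian functions of $n$ variables it is $O(\min(n,r)\log(r+1))$. As bounds in $r$, both have the best possible order. If one function is Lorentzian and the other is M-concave, the worst gap is $r\log r+O(r)$. Murota's theorem, including dual integrality, is recovered at $\tau=0$.

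**Keywords:** Discrete convex analysis, Fenchel duality, Lorentzian polynomial, Ptolemy's inequality, valuated matroid.

## 1 Introduction

Discrete convex analysis provides short certificates of optimality for nonlinear problems on the integer lattice. Its central result is the Fenchel-type theorem of Murota [11, Theorem 6.4], which has two faces:

- If $x$ maximizes the sum of two M-concave functions, a linear term can be moved from one to the other so that $x$ maximizes each of them.
- The maximum of the sum equals the minimum of a dual problem. For integer-valued functions the dual has an integral solution.

Later extensions retain exact equality by generalizing one side of the problem and specializing the other. Frank and Murota [9] treat box-TDI polyhedra, and Murota and Tamura [13] treat integrally convex functions. In both cases the other side is a separable convex function.

A different enlargement of M-concavity is suggested by determinants. The logarithm of a non-Archimedean absolute value of the maximal minors of a matrix is M-concave. For the ordinary absolute value, the maximum in the exchange inequality turns into a sum, and the local exchange property becomes Ptolemy's inequality. Functions with this property are studied by Baker, Huh, Kummer and Lorscheid [4] as representations of polymatroids over triangular hyperfields. They include the coefficients of the Lorentzian polynomials of Brändén and Huh [5], and hence mixed volumes and strongly Rayleigh measures on sets of fixed size.

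Some optimization theory is known for these functions. Anari, Liu, Oveis Gharan, Vinzant and Vuong [1] show that one multiaffine Lorentzian polynomial of degree $k$ has the exchange property up to a factor $2^{O(k)}$, and they analyze local search for it. For pairs, capacity and entropy inequalities give estimates for real stable polynomials and matroid constraints [2], [3], [16]. Where the logarithmic error of these estimates is linear in the degree, it can be smaller than our bound on the duality gap. We know of no such estimate for two arbitrary Lorentzian polynomials.

The work closest to ours is that of Brown, Laddha, Pittu, Singh and Tetali [7] on maximizing a determinant under a matroid constraint. They show that a base can be improved if its exchange graph has a cycle of $\ell$ exchanges with product greater than $2(\ell!)^3$. In rank $r$ this amounts to an optimality criterion with error $O(\log r)$ per exchange. Better approximation algorithms for that problem have since been obtained through convex relaxation (see, e.g., [17]).

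We address the following questions.

- Does the optimality criterion survive when M-concavity is weakened to Ptolemy's inequality for both functions? Theorem 4.1 shows that it does, with an error per exchange that is independent of the dimension and the rank. For determinants this removes the logarithm above.
- What becomes of the min-max formula? Theorem 5.1 bounds the duality gap and contains Murota's theorem as the case $\tau=0$. For Lorentzian functions of a fixed number of variables, the bound is logarithmic in the diameter of the domains.
- Can these bounds be improved? Theorem 5.4 shows that their order in the diameter cannot. It also determines the leading term when one function is Lorentzian and the other is M-concave.

We use exchange graphs and potentials as in [12], and, like [7], we apply Gaussian elimination along a suitable cycle. The new step is the choice of that cycle in Theorem 3.2. It is the shortest segment of a maximum-mean cycle whose closing arc passes a threshold given by the Catalan numbers.

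## 2 Functions with the Ptolemy Property

### 2.1 Definitions

Let $V$ be a set of $n\ge1$ elements, and let $\chi_u$ be the unit vector of $u\in V$. The sets of positive and of negative coordinates of $x$ are written $\mathrm{supp}^+(x)$ and $\mathrm{supp}^-(x)$. Logarithms are natural, and $0\log0=0$.

A nonempty set $B\subseteq\mathbf Z^V$ is an *integral base set* if, whenever $x,y\in B$ and $u\in\mathrm{supp}^+(x-y)$, some $v\in\mathrm{supp}^-(x-y)$ has $x-\chi_u+\chi_v\in B$. All points of such a set have the same coordinate sum. Throughout, the domains $B,B_1,B_2$ are finite integral base sets, and $\omega:B\to\mathbf R$ is extended by $-\infty$ outside $B$.

The function $\omega$ is *M-concave* if $v$ can always be chosen with
$$\omega(x)+\omega(y)\le\omega(x-\chi_u+\chi_v)+\omega(y+\chi_u-\chi_v).$$
We put $d(x,y):=\frac12\|x-y\|_1$ and call its maximum over $x,y\in B$ the *diameter* of $B$. For the bases of a matroid, the diameter is at most the rank and at most the corank. As in [11], we write
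$$\omega[p](x):=\omega(x)+\langle p,x\rangle,\qquad \omega(x,u,v):=\omega(x-\chi_u+\chi_v)-\omega(x).$$

For $\tau>0$ and $z\in\mathbf Z^V$, let $h_z(a,b):=\exp(\omega(z+\chi_a+\chi_b)/\tau)$. The *Ptolemy property* is the following condition.

**(P$_\tau$)** For all $z\in\mathbf Z^V$ and all $a,b,c,d\in V$, not necessarily distinct,
$$h_z(a,b)h_z(c,d)\le h_z(a,c)h_z(b,d)+h_z(a,d)h_z(b,c).\tag{2.1}$$

Thus the three products in (2.1) satisfy the triangle inequalities. Since $t\mapsto t^s$ is subadditive for $0<s\le1$, the condition becomes weaker as $\tau$ increases. We say that (P$_0$) holds if (P$_\tau$) holds for every $\tau>0$.

We call $\omega$ *Lorentzian* if, for every $z\in\mathbf Z^V$, the matrix
$$H_z:=\big(\exp\omega(z+\chi_u+\chi_v)\big)_{u,v\in V}$$
has at most one positive eigenvalue. A symmetric matrix supported on a single row and the corresponding column always has this property. Hence for $B\subseteq\mathbf Z_{\ge0}^V$ only the vectors $z\ge0$ matter. By [5, Theorem 2.25], the definition then says precisely that
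$$f_\omega(w):=\sum_{x\in B}e^{\omega(x)}\,\frac{w^x}{x!}\tag{2.2}$$
is a Lorentzian polynomial.

### 2.2 Examples

**Example 2.1 (M-concave functions)** An M-concave function satisfies (P$_0$). If $\{a,b\}$ meets $\{c,d\}$, the left side of (2.1) occurs on the right. Otherwise the exchange inequality bounds it by one of the two terms. Conversely, letting $\tau\to0$ in (2.1) gives the local exchange property, which implies M-concavity by [11, Theorem 3.1]. □

**Example 2.2 (Determinants)** Let $A$ be a complex matrix of full row rank. The function $\log|\det A[J]|$ on its column bases $J$ satisfies (P$_1$), by the three-term Plücker relation. □

**Example 2.3 (Lorentzian functions)** The following functions are Lorentzian [5]:

- M-concave functions;
- functions for which (2.2) is real stable;
- the logarithm of the mixed volume of convex bodies $K_v$ taken with multiplicities $x(v)$, on the set where that volume is positive.

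Every Lorentzian function satisfies (P$_2$). This is known (see [4]), and we recall the reason. Form the $4\times4$ matrix of entries of $H_z$ indexed by $a,b,c,d$, and replace its diagonal by zero. Neither step increases the number of positive eigenvalues. The result has trace zero, so its determinant is nonpositive. That determinant is
$$X^4+Y^4+Z^4-2X^2Y^2-2X^2Z^2-2Y^2Z^2,$$
where $X,Y,Z$ are the three products in (2.1) for $\tau=2$. Heron's factorization gives the triangle inequalities. □

### 2.3 Fundamental properties

**Lemma 2.1**

(1) *Property* (P$_\tau$) *is preserved by translation, addition of an affine function, the reflection $x\mapsto-x$, and direct sums $\omega_1(x_1)+\omega_2(x_2)$.*

(2) *The Lorentzian property is preserved by translation, addition of an affine function, and restriction to an integral box that meets $B$.*

(Proof) These operations are well known to preserve integral base sets.

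(1) Translation is clear, and an affine function multiplies the three products by a common factor. The three products for the reflected function at $z$ are those for $\omega$ at $-z-\chi_a-\chi_b-\chi_c-\chi_d$.

For a direct sum on $V_1\sqcup V_2$, a product vanishes unless its two pairs contain equally many letters from $V_1$. If an odd number of the four letters lie in $V_1$, all three products vanish. If exactly two do, one product vanishes and the other two are equal. If all lie in the same part, we use (2.1) for that part.

(2) Translation is again clear, and an affine function changes $H_z$ by a congruence. Impose the box constraints one at a time. The constraint $x(v)\ge k$ either leaves $H_z$ unchanged or leaves a matrix supported on row and column $v$. The constraint $x(v)\le k$ leaves $H_z$ unchanged, or replaces by zero the entry $(v,v)$, or row and column $v$, or the whole matrix. In every case at most one positive eigenvalue remains. □

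We shall use two published facts. A *log-concave* sequence is understood to have no internal zeros.

**(F1)** [5, Theorem 2.10 and Example 2.26] If nonnegative linear forms in $s,t$ are substituted into a Lorentzian polynomial of degree $d$, giving $\sum_kA_ks^{d-k}t^k$, then the sequence $A_k/\binom dk$ is log-concave.

**(F2)** [6, Lemma 4.8] The class of polynomials $\sum_xe^{\omega(x)}w^x$ with $\omega$ Lorentzian is closed under identification of variables. In particular, for Lorentzian $\omega$ and $v\in V$, the sequence $k\mapsto\sum_{x(v)=k}e^{\omega(x)}$ is log-concave.

The next lemma passes from single exchanges to arbitrary points. It takes the place of [11, Theorem 2.4]. A bound of the second kind for set functions appears in [1].

**Lemma 2.2** *Let $x,y\in B$ and $d=d(x,y)$. Suppose that $\omega(x,u,v)\le\delta$ for all $u\in\mathrm{supp}^+(x-y)$ and $v\in\mathrm{supp}^-(x-y)$.*

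(1) *If $\omega$ satisfies* (P$_\tau$), *then $\omega(y)\le\omega(x)+\delta d+\tau\binom d2\log2$.*

(2) *If $\omega$ is Lorentzian, then $\omega(y)\le\omega(x)+\delta d+d+d\log d$.*

(Proof) The case $d=0$ is trivial, so let $d\ge1$.

(1) We may assume $\tau>0$, and we use induction on $d$. Among the pairs in the hypothesis, let $(u_0,v_0)$ maximize $\omega(x,u,v)$. The maximum $\mu\le\delta$ is finite because $B$ is an integral base set. Put $x'=x-\chi_{u_0}+\chi_{v_0}$ and $h=e^{\omega/\tau}$.

For $u\in\mathrm{supp}^+(x'-y)$ and $v\in\mathrm{supp}^-(x'-y)$, inequality (2.1) gives
$$h(x)h(x'-\chi_u+\chi_v)\le h(x')h(x-\chi_u+\chi_v)+h(x-\chi_{u_0}+\chi_v)h(x-\chi_u+\chi_{v_0})\le2h(x')^2.$$
Thus $\omega(x',u,v)\le\mu+\tau\log2$. The induction hypothesis for $(x',y)$, together with $\omega(x')=\omega(x)+\mu$, gives the claim.

(2) Restrict $\omega$ to the box spanned by $x$ and $y$, and translate its lower corner to $0$. Then $x,y\ge0$ have disjoint supports, and each has coordinate sum $d$. Substitute $w=sx+ty$ in (2.2). In the notation of (F1), with $x^x=\prod_vx(v)^{x(v)}$,
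$$A_0=e^{\omega(x)}\frac{x^x}{x!}\le e^{\omega(x)+d},\qquad A_d=e^{\omega(y)}\frac{y^y}{y!}\ge e^{\omega(y)},$$
$$\frac{A_1}{A_0}=\sum_{u\in\mathrm{supp}^+(x)}\ \sum_{v\in\mathrm{supp}^+(y)}e^{\omega(x,u,v)}\,y(v)\le e^\delta d^2.$$
By (F1), $A_d/A_0\le(A_1/(dA_0))^d\le(e^\delta d)^d$. Taking logarithms completes the proof. □

## 3 Cycles and Principal Minors

A *minor system* with finite row set $R$ and finite column set $C$ is a nonnegative function $F(I,J)$, defined for $I\subseteq R$ and $J\subseteq C$ with $|I|=|J|$, that has two properties. First, $F(\emptyset,\emptyset)=1$. Second, for distinct $i,k\notin I$ and distinct $j,l\notin J$, the numbers
$$F(I,J)F(I+i+k,J+j+l),\quad F(I+i,J+j)F(I+k,J+l),\quad F(I+i,J+l)F(I+k,J+j)\tag{3.1}$$
satisfy the triangle inequalities. The *entries* of $F$ are $a_{ij}:=F(\{i\},\{j\})$. The moduli of the minors of a complex matrix are an example.

We first check that Ostrowski's bound for diagonally dominant matrices [14] holds for minor systems.

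**Lemma 3.1** *Let $\pi:R\to C$ be a bijection, and let $\varphi_j>0$ for $j\in C$. Suppose that*
$$\sigma_i:=a_{i\pi(i)}\varphi_{\pi(i)}-\sum_{j\ne\pi(i)}a_{ij}\varphi_j>0\qquad(i\in R).$$
*Then, for every $k\in R$,*
$$F(R,C)\ge a_{k\pi(k)}\prod_{i\ne k}\frac{\sigma_i}{\varphi_{\pi(i)}}.$$

(Proof) Label the columns so that $\pi$ is the identity. We use induction on $|R|$, the case $|R|=1$ being trivial. The function $F'(I,J):=F(I+k,J+k)/a_{kk}$ is a minor system on the remaining rows and columns. By (3.1), its entries satisfy
$$|a'_{ij}-a_{ij}|\le a_{ik}a_{kj}/a_{kk}.$$
Hence the corresponding quantities $\sigma_i'$ satisfy
$$\sigma'_i\ge\sigma_i+a_{ik}\varphi_k-\frac{a_{ik}}{a_{kk}}\sum_{j\ne k}a_{kj}\varphi_j\ge\sigma_i.$$
Since $a'_{ii}\ge\sigma_i'/\varphi_i$, induction gives $F'(R-k,C-k)\ge\prod_{i\ne k}\sigma_i/\varphi_i$. Multiply by $a_{kk}$. □

The main result of this section says that a heavy cycle cannot be cancelled in all principal minors at once.

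**Theorem 3.2** *Let $F$ be a minor system with $R=C=\{1,\dots,m\}$. Suppose that $a_{ij}\le1$ for all $i,j$ and that*
$$a_{12}=a_{23}=\dots=a_{m-1,m}=a_{m1}=1.$$
*Then some nonempty interval $I\subseteq\{1,\dots,m\}$ satisfies $F(I,I)\ge96^{-|I|}$.*

(Proof) Let $c_1=1$ and $c_k=\sum_{j=1}^{k-1}c_jc_{k-j}$ for $k\ge2$. These are the Catalan numbers, so $c_k\ge1$ and $c_{k+1}\le4c_k$. The numbers $g_k:=16^{-k}c_k$ therefore satisfy, for $k\ge1$,
$$16^{-k}\le g_k\le1,\qquad\sum_{j=1}^{k-1}g_jg_{k-j}\le g_k,\qquad\sum_{j>k}g_j\le\frac{g_k}3.\tag{3.2}$$

Call an interval $\{s,\dots,t\}$ with $s\le t$ *heavy* if $a_{ts}\ge g_{t-s+1}/6$. The whole interval is heavy. Let $I$ be a shortest heavy interval. Restrict $F$ to the rows and columns in $I$, and renumber them $0,\dots,\ell-1$. Then $a_{\ell-1,0}\ge g_\ell/6$, and minimality gives
$$a_{ij}<g_{i-j+1}/6\qquad\text{for }j\le i,\ (i,j)\ne(\ell-1,0).\tag{3.3}$$

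We apply Lemma 3.1 with
$$\pi(i)=i+1\bmod\ell,\qquad\varphi_0=1,\qquad\varphi_j=\tfrac23g_j\quad(1\le j<\ell).$$
Consider a row $i\le\ell-2$, and put $k=i+1$. We use (3.3) for the columns $j<k$, and $a_{ij}\le1$ for the columns $j>k$. By (3.2),
$$\sum_{j\ne k}a_{ij}\varphi_j\le\frac{g_k}6+\frac16\sum_{j=1}^{k-1}g_{k-j}\varphi_j+\sum_{j>k}\varphi_j\le\Big(\frac14+\frac16+\frac13\Big)\varphi_k=\frac34\varphi_k.$$
Since $a_{ik}=1$, we obtain $\sigma_i\ge\varphi_{\pi(i)}/4$.

For the last row,
$$\sum_{j=1}^{\ell-1}a_{\ell-1,j}\varphi_j\le\frac19\sum_{j=1}^{\ell-1}g_{\ell-j}g_j\le\frac{g_\ell}9<a_{\ell-1,0}\varphi_0,$$
so $\sigma_{\ell-1}>0$. Lemma 3.1, with the last row distinguished, now yields
$$F(I,I)\ge\frac{g_\ell}6\,4^{-(\ell-1)}\ge\frac1{96}\,64^{-(\ell-1)}\ge96^{-\ell}.\qquad\square$$

**Corollary 3.3** *If all principal minors of a complex square matrix $A$ have modulus at most $1$, then there is a positive diagonal matrix $D$ such that all entries of $DAD^{-1}$ have modulus at most $96$.*

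(Proof) By the usual potential argument, it suffices to show that the largest geometric mean $\Lambda$ of the moduli along a cycle is at most $96$. Suppose $\Lambda>0$. A diagonal similarity, which preserves principal minors, makes all moduli at most $\Lambda$, with equality on a simple cycle. Apply Theorem 3.2 to $A/\Lambda$ on the indices of this cycle. It gives $96^{-|I|}\le\Lambda^{-|I|}$ for some nonempty $I$. □

**Remark 3.1** Rump [15] proved a dimension-free bound for cycle means of real matrices in terms of the sign-real spectral radius. Corollary 3.3 is a bound of the same kind in terms of principal minors. □

## 4 Optimality Criterion

The following theorem extends the criterion for M-concave intersection [11, Theorem 6.6].

**Theorem 4.1 (Splitting Theorem)** *Let $\omega_1:B_1\to\mathbf R$ and $\omega_2:B_2\to\mathbf R$ satisfy* (P$_\tau$), *where $\tau\ge0$. If $x$ maximizes $\omega_1+\omega_2$ on $B_1\cap B_2$, then some $p\in\mathbf R^V$ satisfies*
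$$\omega_1[-p](x,u,v)\le5\tau,\qquad\omega_2[p](x,u,v)\le5\tau\qquad(u,v\in V).\tag{4.1}$$
*If both functions are integer-valued, the same holds for some $p\in\mathbf Z^V$ with $\lceil5\tau\rceil$ in place of $5\tau$.*

For any $x\in B_1\cap B_2$, put
$$w_1(u,v):=\omega_1(x,u,v),\qquad w_2(u,v):=\omega_2(x,v,u).$$
The *exchange graph* has vertex set $V$. It has an arc $(u,v)$ of type $t\in\{1,2\}$ and weight $w_t(u,v)$ whenever this weight is finite. In particular it has loops of weight $0$. Let $\lambda(x)$ be the largest mean weight of a cycle.

By the standard longest-path construction, the system
$$w_t(u,v)+p(u)-p(v)\le\delta\qquad(t=1,2;\ u,v\in V)\tag{4.2}$$
is solvable if and only if $\lambda(x)\le\delta$. In that case it has an integral solution if the weights and $\delta$ are integers. Note that (4.1) is (4.2) with $\delta=5\tau$.

**Lemma 4.2** *Let $\omega_1,\omega_2$ satisfy* (P$_\tau$) *with $\tau>0$, and let $x\in B_1\cap B_2$. Then there are $y\in B_1\cap B_2$ and an integer $\ell\ge1$ such that*
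$$(\omega_1+\omega_2)(y)-(\omega_1+\omega_2)(x)\ge\ell\,(\lambda(x)-5\tau).$$

(Proof) Write $\lambda=\lambda(x)$, and take a solution $p$ of (4.2) with $\delta=\lambda$. Replace $\omega_1,\omega_2$ by $\omega_1[-p],\omega_2[p]$. This changes neither their sum nor any cycle weight, and it makes every arc weight at most $\lambda$.

Let $u_1,\dots,u_m$ be the vertices of a simple cycle of mean $\lambda$. Let $t_i$ be the type of its arc $(u_i,u_{i+1})$, with indices taken modulo $m$. Each of these arcs has weight exactly $\lambda$.

By Lemma 2.1(1), the function
$$\Omega(z_1,z_2):=\omega_1(x+z_1)+\omega_2(x-z_2)-\omega_1(x)-\omega_2(x)$$
satisfies (P$_\tau$) on the ground set $V\times\{1,2\}$. Put $\rho_i=(u_i,t_i)$ and $\gamma_j=(u_j,t_{j-1})$. For $I,J\subseteq\{1,\dots,m\}$ of equal size, define
$$z(I,J):=\sum_{j\in J}\chi_{\gamma_j}-\sum_{i\in I}\chi_{\rho_i},\qquad F(I,J):=\exp\frac{\Omega(z(I,J))-\lambda|I|}{\tau}.$$
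Then $F(\emptyset,\emptyset)=1$. Up to a common factor, the numbers (3.1) are the three products in (2.1) for $\Omega$, taken at the point $z(I,J)-\chi_{\rho_i}-\chi_{\rho_k}$ with the letters $\rho_i,\rho_k,\gamma_j,\gamma_l$. Thus $F$ is a minor system.

If $t_i\ne t_{j-1}$, then $a_{ij}=0$, because the coordinate sum is constant on $B_1$. Otherwise
$$a_{ij}=\exp\big((w_{t_i}(u_i,u_j)-\lambda)/\tau\big).$$
Hence all entries are at most $1$, and $a_{i,i+1}=1$ for all $i$ modulo $m$. Theorem 3.2 supplies a nonempty interval $I$ with
$$\Omega(z(I,I))\ge|I|\,(\lambda-\tau\log96)\ge|I|\,(\lambda-5\tau).$$

Write $z(I,I)=(z_1,z_2)$. Since $\rho_i$ and $\gamma_i$ are both copies of $u_i$, we have $z_1+z_2=0$. The point $y:=x+z_1=x-z_2$ lies in $B_1\cap B_2$, because $\Omega(z_1,z_2)$ is finite. It satisfies the claim with $\ell=|I|$. □

(Proof of Theorem 4.1) For $\tau>0$, Lemma 4.2 and the optimality of $x$ give $\lambda(x)\le5\tau$. Under (P$_0$) this holds for every positive parameter, so $\lambda(x)\le0$. Both assertions now follow from (4.2). □

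**Remark 4.1** The proof is constructive. If $\lambda(x)>5\tau+\eta$ with $\eta>0$, then one of the $O(n^2)$ segments of a maximum-mean cycle improves the objective by more than $\eta$. □

**Remark 4.2** Property (P$_\tau$) implies the exchange inequality for $d(x,y)=2$ up to the additive error $\tau\log2$. An additive local condition does not suffice for Theorem 4.1.

To see this, let $V=\{a_1,b_1,\dots,a_r,b_r\}$. Let $B_1$ consist of the transversals of the pairs $\{a_i,b_i\}$, and $B_2$ of the transversals of the pairs $\{b_i,a_{i+1}\}$, with indices modulo $r$. Put $\omega_2=0$ and $\omega_1=\varepsilon k(r-k)/2$, where $k$ counts the chosen $b_i$. The local exchange inequality holds up to $\varepsilon$.

The only common bases are $\{a_1,\dots,a_r\}$ and $\{b_1,\dots,b_r\}$, and both are optimal. At either one, the $2r$ available exchanges form a cycle of mean $\varepsilon(r-1)/4$. The error in (4.1) must therefore grow linearly in $r$. □

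## 5 Duality

### 5.1 Duality theorems

For $\omega:B_1\to\mathbf R$ and $\zeta:B_2\to\mathbf R$, the conjugate functions are
$$\omega^\circ(p):=\min_{x\in B_1}\{\langle p,x\rangle-\omega(x)\},\qquad\zeta^\bullet(p):=\max_{x\in B_2}\{\langle p,x\rangle-\zeta(x)\}.$$
The concave closure $\hat\omega(b):=\inf_p\{\langle p,b\rangle-\omega^\circ(p)\}$ is finite exactly on the convex hull $\overline{B_1}$.

Put $\omega_1=\omega$ and $\omega_2=-\zeta$. Linear programming duality gives (see [11, (6.5)])
$$\inf_p\{\zeta^\bullet(p)-\omega^\circ(p)\}=\max_b\{\hat\omega_1(b)+\hat\omega_2(b)\},\tag{5.1}$$
and the infimum is attained when it is finite. By Edmonds' theorem [8], $\overline{B_1}\cap\overline{B_2}$ is the convex hull of $B_1\cap B_2$. Thus (5.1) is finite if and only if $B_1\cap B_2\ne\emptyset$. In that case we define the *duality gap*
$$\Gamma:=\min_{p\in\mathbf R^V}\{\zeta^\bullet(p)-\omega^\circ(p)\}-\max_{x\in B_1\cap B_2}\{\omega(x)-\zeta(x)\}\ \ge0.$$

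**Theorem 5.1** *Suppose that $\omega_1=\omega$ and $\omega_2=-\zeta$ satisfy* (P$_\tau$), *where $\tau\ge0$, and that $B_1\cap B_2\ne\emptyset$. Let $r_i$ be the diameter of $B_i$, and let $r=\max(r_1,r_2)$.*

(1) *We have*
$$\Gamma\le5\tau(r_1+r_2)+E_1+E_2,\tag{5.2}$$
*where $E_i$ may be taken to be any applicable value below:*
$$E_i=\begin{cases}\tau\binom{r_i}2\log2&\text{always},\\ r_i+r_i\log r_i&\text{if $\omega_i$ is Lorentzian},\\ 0&\text{if $\omega_i$ is M-concave}.\end{cases}$$

(2) *If $\omega$ and $\zeta$ are integer-valued, then* (5.2) *holds with the minimum taken over $p\in\mathbf Z^V$ and with $5\tau$ replaced by $\lceil5\tau\rceil$.*

(3) *If $\omega$ and $-\zeta$ are both Lorentzian, then*
$$\Gamma\le\min\{\,2r\log r+22r,\ \ 3n\log(r+1)+13n\,\}.$$

For $\tau=0$, parts (1) and (2) are the primal and dual integrality assertions of [11, Theorem 6.4].

(Proof) Let $x$ maximize $\omega_1+\omega_2$, and take $p$ from Theorem 4.1. By Lemmas 2.1 and 2.2,
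$$\max\omega_1[-p]\le\omega_1[-p](x)+5\tau r_1+E_1,\qquad\max\omega_2[p]\le\omega_2[p](x)+5\tau r_2+E_2.$$
For an M-concave function we use Lemma 2.2(1) with parameter $0$ and $\delta=5\tau$. The left sides are $-\omega^\circ(p)$ and $\zeta^\bullet(p)$, so adding the inequalities proves (1). The integral $p$ of Theorem 4.1 gives (2) in the same way.

The first bound in (3) is (1) with $\tau=2$. The second is proved in Section 5.2. □

**Theorem 5.2 (Separation Theorem)** *Let $\omega$ and $-\zeta$ satisfy* (P$_\tau$), *and let $\Delta$ be any applicable bound in Theorem* 5.1(1) *or* (3). *If $\omega(x)+\Delta\le\zeta(x)$ on $B_1\cap B_2$, then some affine function is at least $\omega$ on $B_1$ and at most $\zeta$ on $B_2$.*

(Proof) Some $p$ satisfies $\zeta^\bullet(p)\le\omega^\circ(p)$. This follows from Theorem 5.1 if the domains meet, and otherwise from the fact that (5.1) equals $-\infty$. Take the function $\langle p,x\rangle-\omega^\circ(p)$. □

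### 5.2 Reduction to a unit cube

The concave closure of a Lorentzian function is nearly determined by neighboring lattice points. The proof treats one coordinate at a time, in the manner of the capacity estimates of Gurvits [10] and of Brändén, Leake and Pak [6].

**Lemma 5.3** *Let $\omega:B\to\mathbf R$ be Lorentzian, where $B$ has diameter at most $r$. For $b\in\overline B$, let $\omega^Q$ be the restriction of $\omega$ to $Q=\{x\mid\lfloor b\rfloor\le x\le\lceil b\rceil\}$. Then $b\in\overline{B\cap Q}$ and*
$$\hat\omega(b)\le\widehat{\omega^Q}(b)+n\log(2r+2).$$

(Proof) For a function $\psi$ on a nonempty set $S\subseteq B$, put
$$Z(\psi):=\inf_p\ \log\sum_{x\in S}\exp\big(\psi(x)+\langle p,x-b\rangle\big).$$
Comparing the sum with its largest term gives
$$\hat\psi(b)\le Z(\psi)\le\hat\psi(b)+\log|S|.\tag{5.3}$$
In particular, $Z(\psi)$ is finite exactly when $b\in\overline S$.

Suppose that $\psi$ is Lorentzian and $Z(\psi)$ is finite. Fix $v\in V$, and put $k_0=\lfloor b(v)\rfloor$ and $k_1=\lceil b(v)\rceil$. Let $\psi'$ be the restriction of $\psi$ to the points with $k_0\le x(v)\le k_1$.

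**Claim:** $Z(\psi)\le Z(\psi')+\log(r+1)$.

Fix $p$, and let $s_k$ be the part of the sum above with $x(v)=k$. By (F2) this sequence is log-concave. Its support is an interval of at most $r+1$ integers. That interval contains $k_0$ and $k_1$, since $b\in\overline S$. Let $t$ be the slope of a supporting line at $b(v)$ to the piecewise linear interpolation of $\log s_k$. Then
$$s_ke^{-t(k-b(v))}\le\max(s_{k_0},s_{k_1})\qquad\text{for all }k.$$
Hence the sum for $\psi$ at $p-t\chi_v$ is at most $r+1$ times the sum for $\psi'$ at $p$. Taking the infimum over $p$ proves the claim.

By the claim, $Z(\psi')$ is finite. By Lemma 2.1(2), $\psi'$ is Lorentzian. We may therefore treat all $n$ coordinates in turn, and we obtain $Z(\omega)\le Z(\omega^Q)+n\log(r+1)$. Now apply (5.3) with $|B\cap Q|\le2^n$. □

We complete the proof of Theorem 5.1(3). Let $b$ attain the maximum in (5.1), and apply Lemma 5.3 to $\omega_1$ and $\omega_2$. The convex hulls of the two restricted domains both contain $b$, so these domains meet by Edmonds' theorem. Their diameters are at most $\min(r,n/2)$. Part (1) with $\tau=2$, together with (5.1), gives
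$$\widehat{\omega_1^Q}(b)+\widehat{\omega_2^Q}(b)\le\max(\omega_1+\omega_2)+11n+n\log(r+1).$$
Consequently
$$\Gamma\le2n\log(2r+2)+11n+n\log(r+1)\le3n\log(r+1)+13n.\qquad\square$$

### 5.3 Lower bounds

**Theorem 5.4** *Let $r\ge2$. There are intersecting integral base sets of diameter at most $r$, with $\zeta=0$ on $B_2$, of each of the following kinds.*

(1) *The function $\omega$ is Lorentzian and $\Gamma\ge\log r!$.*

(2) *For any prescribed $\tau>0$, the function $\omega$ satisfies* (P$_\tau$) *and $\Gamma\ge\frac\tau2\binom r2\log2$.*

*In particular, over all dimensions, the worst gap for Lorentzian $\omega$ and M-concave $-\zeta$ on intersecting domains of diameter at most $r$ lies between $r\log r-r$ and $r\log r+21r$.*

(Proof) (1) Let $V$ be an $r\times r$ grid. Let $B_1$ consist of the vectors in $\{0,-1\}^V$ with exactly $r$ entries $-1$. Write $k_i(x)$ for the number of these entries in row $i$, and put
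$$\omega(x):=\sum_{i=1}^r\log k_i(x)!,\qquad B_2:=\{x\in B_1\mid k_1(x)=\dots=k_r(x)=1\}.$$
Up to translation, $B_1$ and $B_2$ are the base sets of a uniform matroid and a partition matroid.

We check that $\omega$ is Lorentzian. If some $z(v)\le-2$, then $H_z$ is supported on row and column $v$. Otherwise $H_z=0$, unless $z\in\{0,-1\}^V$ has exactly $r+2$ entries $-1$. In that case $H_z$ is supported on those positions.

Put $m_i=k_i(z)$. Divide $H_z$ by $\prod_im_i!$, and multiply by $m_i$ each row and each column indexed by a position in grid row $i$. The resulting matrix $M$ has zero diagonal. Its entries are $1$ between different grid rows, and $m_i/(m_i-1)$ between distinct positions in grid row $i$.

Let $\mathbf J$ denote an all-ones matrix and $\mathbf I$ an identity matrix. Then $\mathbf J-M$ is block diagonal. Its blocks are $(m_i\mathbf I-\mathbf J)/(m_i-1)$ for $m_i\ge2$, and $(1)$ for $m_i=1$. These blocks are positive semidefinite and $\mathbf J$ has rank one, so $M$ has at most one positive eigenvalue.

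The primal value is $0$. The constant vector $b$ with entries $-1/r$ is the barycenter of $B_2$. It is also the average of the $r$ points of $B_1$ that fill one grid row, and $\omega=\log r!$ at these points. By (5.1), $\Gamma\ge\log r!$.

(2) Let $|V|=r$. Let $B_1$ consist of the nonnegative integral vectors with coordinate sum $r$, and let $B_2=\{(1,\dots,1)\}$. Put
$$\omega(x):=\frac{\tau\log2}4\sum_{v}x(v)^2.$$

To check (P$_\tau$), we may assume that $z$ has coordinate sum $r-2$. If $z\ge0$, then $h_z(a,b)$ has the form $g(a)g(b)$ for $a\ne b$, and $\sqrt2\,g(a)^2$ for $a=b$. Up to order and a common factor, the three products in (2.1) are then $(1,1,1)$, $(\sqrt2,1,1)$ or $(2,1,1)$.

If $z(v)<0$ for some $v$, a product vanishes unless both its pairs contain $v$. When $v$ occurs at most once among the four letters, all products vanish. When it occurs twice, one vanishes and the other two are equal. When it occurs more often, all three are equal. Thus (P$_\tau$) holds.

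The point of $B_2$ is the average of the points $r\chi_v$. Hence (5.1) gives $\Gamma\ge\frac{\tau\log2}4(r^2-r)$.

The last assertion follows from $\log r!\ge r\log r-r$ and from Theorem 5.1(1) with $\tau=2$. □

## 6 Conclusion

The local Ptolemy inequality suffices for a weight splitting whose error per exchange is at most $5\tau$. The min-max theorem for M-concave functions is the limiting case of this fact.

We have not determined the best constant in Theorem 3.2. For two Lorentzian functions, Theorems 5.1 and 5.4 leave the leading coefficient of $r\log r$ between $1$ and $2$. We also do not know whether their duality gap is bounded by a function of $n$ alone.
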